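\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\term}[1]{\emph{#1}}

\title{Counting the Bait: Defensive Information Design with a Known Inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A defender mixes monitored decoys among genuine credentials, and an attacker can pay to check any of them. With one object, a perfect check of intermediate cost and a sufficiently high decoy share, Gans (2026) shows that the defender should make checking exactly break even. This paper studies the same regime when the attacker faces all $N$ objects, payoffs add across objects and the number of decoys is known. The attacker can then keep count, as a card player does. If using an object gives no feedback, every design falls short of $N$ times the one-object value by at least order $\sqrt N$. A design that puts all genuine objects in one uniform pool attains that order. If each use reveals whether the object was real, the best such pooled design falls short by order $N^{2/3}$. With unrestricted appearances, however, the shortfall under feedback is only $O(\log^5N)$. The design makes the outcomes of earlier attacks a key to the location of the remaining genuine objects. In a sufficiently large deployment, an unrestricted defender therefore strictly gains from letting the attacker see the results of its attacks, while a defender confined to pooled designs strictly loses.
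\end{abstract}

\section{Introduction}

A sender who wants a receiver to act without checking will often make checking exactly break even. That calculation treats a check as evidence about one object. When there are many objects and the receiver knows how many are bad, a check is also evidence about all the others. A receiver who keeps count can profit from a sequence of checks even though the first one, taken alone, earns nothing.

Honeytokens provide an example. These are fake credentials that raise an alert when used. \citet{gans2026} studies a defender who has a fixed share of such decoys and chooses which of them look like genuine credentials. The attacker can buy a covert and perfectly accurate test. When the test has an intermediate price and decoys are plentiful, the defender puts every genuine object in one pool and adds decoys until the attacker is indifferent about testing. The surplus decoys are left recognisable. In that model the attacker meets a single object, and the installed share serves as its prior.

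An intruder who obtains a whole credential store is in a different position. A commonly known share of a finite store is a commonly known number. Every decoy found makes the remaining objects safer, and every genuine object found makes them riskier. How much does the defender lose when the attacker can count, and can appearances be designed to prevent it?

I keep Gans's payoffs and his intermediate-cost regime, let payoffs add across $N$ objects, and measure the loss against $N$ times his value. If the objects' states are independent, there is no loss. With a known inventory, the answer depends on whether the attacker learns an object's state by using it.

Without that feedback, the least possible loss is of order $\sqrt N$. The defender can stop the attacker from testing by taking that order of decoys out of the pool. No correlation among appearances improves the order. The largest number of objects that the attacker can be induced to use is determined up to $o(\sqrt N)$, and it involves a constant from the optimal stopping problem of \citet{shepp1969}.

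Feedback makes counting free. Against the pool calibrated for one object, the attacker now avoids half of the alerts. The best adjustment of that pool still loses order $N^{2/3}$. This suggests that a defender should conceal the results of attacks.

The main result reverses that conclusion. With feedback and unrestricted appearances, the loss is $O(\log^5N)$. Most genuine objects go into a pool whose states are essentially independent, so that counting within it is useless. The rest are hidden among the surplus decoys, at locations determined by the entire pattern of states in the pool. An attacker who could find them early would subtract their number from the total and resume counting. But it can read their locations only after it has worked through nearly all of the pool, and by then there is little left to count.

The closest work is \citet{gans2026}, who leaves several candidate objects outside his model. \citet{bizzotto2020} and \citet{matyskova2023} also study persuasion of a receiver who can acquire further information. \citet{letreust2019} use coding to persuade about many independent states through a constrained channel. Here communication is unconstrained, and the difficulty is dependence among the states. The option to use an object without inspecting it appears in the search model of \citet{doval2018}. \citet{sato2026} characterise the search behaviour that information can induce, with signals that are independent across objects. \citet{grabchak2026} solve a testing problem with a known number of hidden objects, in which every site is tested and there is no designer. I know of no earlier bounds on the cost of a known inventory to a sender facing sequential verification.

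Two tools are borrowed. The analysis without feedback adapts Shepp's urn to unequal stakes, to an option to abandon the urn and to a one-sided bound on its contents. The design with feedback uses a key that stays hidden until almost all of a string is exposed. That idea underlies the wiretap channel of \citet{ozarow1984} and the all-or-nothing transform of \citet{rivest1997}, and random constructions of the kind used here appear in \citet{dodis2001}. Payoff-relevant events also carry coded instructions for later play in \citet{gossner2006}. The additional problem here is one of incentives. The attacker is both the party from whom the key is hidden and the party meant to read it, and it may examine any object in any order.

\section{Appearance design with a known inventory}

There are $N$ objects, each genuine or a decoy. Using a genuine object gives the attacker $A>0$ and costs the defender $L>0$. Using a decoy costs the attacker $H>0$ and raises an alert worth $B>0$ to the defender. In Gans's notation, $A=v-c$ and $H=c+\ell$. A covert test costs $k$ and reveals one object's state. Each object can be used once, payoffs add without discounting, and an alert does not end the intrusion. Using an untested object is called \term{blind} use.

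Blind use of a single object is as good as testing it when its decoy probability is
\[
m\triangleq k/H.
\]
Write $p\triangleq1-m$ and let $q$ be the installed decoy share. Throughout,
\begin{equation}
\frac{L}{B+L}<m<\frac{A}{A+H},
\qquad m<q<1.
\label{eq:regime}
\end{equation}
This is Gans's intermediate-cost regime with surplus decoys. It implies $k<H$, $k<Ap$ and
\[
s\triangleq\frac{Bm}{p}-L>0.
\]
For one object, an optimal experiment induces the posteriors $m$ and $1$. The attacker uses the object blindly at the first and ignores it at the second, and the defender's value is $(1-q)s$ \citep[Theorem 1 and Corollary 2]{gans2026}. Thus $s$ is the value per genuine object.

A \term{design} is a publicly announced random assignment of appearances to objects. It may depend on all $N$ states and use any finite set of appearances. The attacker sees every appearance and then acts under one of two technologies.
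\begin{itemize}
\item \term{Without feedback}, it tests objects one at a time, adaptively, and then chooses a set of objects to use.
\item \term{With feedback}, use also reveals an object's state. The attacker \term{opens} objects one at a time, in any adaptive order, and may stop at any point. It opens an object either by blind use or by a test, followed by use if the object is genuine.
\end{itemize}
Ties are resolved in the defender's favour. Only the last sentence of the next result relies on that convention.

\begin{proposition}\label{prop:benchmark}
Suppose \eqref{eq:regime} holds. Under either technology, any prior and any design, the defender's payoff is at most $s$ times the expected number of genuine objects used blindly. If objects are independently decoys with probability $q$, the defender's value is exactly $N(1-q)s$.
\end{proposition}

\noindent Neither the presence of many objects nor feedback matters when states are independent. From now on the inventory is \term{known}: the genuine objects form a uniformly random subset of commonly known size $G$, with $G/N\to1-q$. The \term{loss} of a design is $sG$ minus the defender's payoff. Let $\Delta_N^0$ and $\Delta_N^1$ be the infimal losses without and with feedback. Both are non-negative by Proposition~\ref{prop:benchmark}. Limits are taken as $N\to\infty$ with $A,H,B,L,k,q$ fixed.

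The counterpart of Gans's solution is a \term{pooled design}. All $G$ genuine objects and a fixed number $t$ of randomly chosen decoys share one appearance, and the other decoys receive another. The pool has size $n=G+t$ and \term{margin}
\[
b\triangleq mn-t=G-pn.
\]
One-object calibration corresponds to $b=0$. If the attacker uses the whole pool, the loss is
\begin{equation}
sG-(Bt-LG)=\frac{B}{p}\,b.
\label{eq:margin}
\end{equation}

Other designs can be much richer. The defender can draw a $G$-element subset of the labels $\{1,\dots,N\}$ from any distribution, assign those labels at random to the genuine objects, and assign the other labels at random to the decoys. The attacker's posterior about which labels are genuine is then the chosen distribution.

\section{Counting without feedback}

Suppose the attacker intends to use a pool but first tests some of its members. Each test costs $k=Hm$ and each decoy found saves $H$. At a zero margin, testing the whole pool breaks even, so the option to stop after a run of decoys has positive value. The question is how large a margin removes that value.

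Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Shepp's constant $\alpha\approx0.8399$ is the positive solution of
\begin{equation}
\alpha\,\varphi(\alpha)=(1-\alpha^2)\,\Phi(\alpha).
\label{eq:alpha}
\end{equation}

\begin{theorem}\label{thm:silent}
Suppose \eqref{eq:regime} holds, the inventory is known and there is no feedback.
\begin{enumerate}[label=(\roman*)]
\item Uniformly over designs and best responses, the attacker uses at most
$[G-(\alpha-o(1))\sqrt{mG}\,]/p$
objects. Under some pooled design, it uses $[G-(\alpha+o(1))\sqrt{mG}\,]/p$ objects and tests none.
\item The least loss satisfies
\[
\bigl(\alpha s-o(1)\bigr)\sqrt{mG}\ \leq\ \Delta_N^0\ \leq\ \Bigl(\frac{\alpha B}{p}+o(1)\Bigr)\sqrt{mG},
\]
and that pooled design achieves the upper bound.
\end{enumerate}
\end{theorem}

\noindent The lower bound covers designs that hide genuine objects among the surplus decoys, correlate appearances or induce testing. Whatever set the attacker finally intends to use, it knows that the set contains at most $G$ genuine objects. If the set is too large, that fact alone supports a profitable counting strategy. The leading constant is exact for the number of objects used. For the loss, the theorem determines the order and brackets the constant.

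\section{Pooled designs under feedback}

With feedback, the attacker learns the count whether or not it tests. It can use objects blindly while the remaining decoy share is below $m$ and switch to testing whenever the share rises above $m$.

\begin{proposition}\label{prop:pooled}
Suppose \eqref{eq:regime} holds, the inventory is known and there is feedback. Under a pooled design with $|b|\leq1$, the expected number of alerts is $(\frac12+o(1))\,t$. The least loss among pooled designs is
\[
\Bigl(\frac{3B}{2p}+o(1)\Bigr)(mG)^{2/3},
\]
and it is attained at a margin $b\sim(mG)^{2/3}$.
\end{proposition}

\noindent A margin protects the early part of the attack. Towards the end, few objects remain and their decoy share is volatile. Margin $b$ leaves on the order of $(N/b)^2$ objects to be tested and has a direct cost proportional to $b$. Balancing the two gives the exponent $2/3$.

\section{Attack outcomes as keys}\label{sec:keys}

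The defender would like each object that the attacker opens to be a decoy with probability $m$, whatever has been seen so far. Two simple devices have this property. One is a pool with independent states, but its number of genuine objects is random. The other is a \term{chain}: an ordered list with one genuine object at a geometrically distributed position. A chain reliably holds exactly one genuine object only if its length is of order $\log N$, so there are too few decoys to give every genuine object a chain.

The following design uses chains to absorb the variation in an independent pool. Put
\begin{equation}
\begin{gathered}
\Lambda\triangleq\log N,\qquad
\beta\triangleq\Lambda^{-4/3},\qquad
\varepsilon\triangleq\Lambda^5/N,\qquad
\tilde p\triangleq p+\varepsilon,\qquad
\tilde m\triangleq m-\varepsilon,\\
h\triangleq\Bigl\lceil\frac{20\Lambda}{\log(1/m)}\Bigr\rceil,\qquad
M\triangleq\Bigl\lfloor\frac{N-G/p}{h}\Bigr\rfloor,\qquad
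n\triangleq\Bigl\lfloor\frac{G-\beta M}{\tilde p}\Bigr\rfloor.
\end{gathered}
\label{eq:parameters}
\end{equation}
Since $q>m$, $M$ is of order $N/\Lambda$. Divide the labels publicly into a pool of size $n$ and $M$ chains of length $h$. Any labels left over are decoys.

For $x\in\{0,1\}^n$, let $Y(x)$ be the integer in $[(1-\beta)\beta M,(1+\beta)\beta M]$ nearest to $G-\sum_ix_i$. A \term{code} $F$ assigns to each $x$ a set $F(x)$ of $Y(x)$ chains. Given a public code, draw the states as follows.
\begin{enumerate}
\item Pool objects are independently genuine with probability $\tilde p$. Let $x$ record their states, with $1$ for genuine.
\item The chains in $F(x)$ are \term{live}. The others are \term{dead} and contain only decoys.
\item Draw independent $Z_1,\dots,Z_M$ with $\Prb(Z_j=i)=\tilde p\,\tilde m^{i-1}$ for $i\geq1$. Live chain $j$ has a genuine object at position $Z_j$ if $Z_j\leq h$. Its other objects are decoys.
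\end{enumerate}
This produces exactly $G$ genuine objects with probability $1-O(N^{-19})$. The \term{keyed design} is the distribution conditional on that event.

\begin{theorem}\label{thm:keyed}
Suppose \eqref{eq:regime} holds, the inventory is known and there is feedback. For every sufficiently large $N$ there is a code whose keyed design has loss $O(\log^5N)$ against every best response. Hence
\[
0\leq\Delta_N^1=O(\log^5N).
\]
\end{theorem}

\noindent The intended play is to use the pool blindly, compute $F(x)$, and use each live chain blindly from its start until its genuine object appears. The attacker need not comply exactly. It can sample chains to estimate the count, treat their contents as evidence about unopened pool objects, or guess the end of the key. The proof shows that, for a suitable code, these deviations affect only $O(\log^4N)$ pool objects and live chains in expectation. The rest of the bound is the cost of lowering the decoy probability by $\varepsilon$.

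The defender sends no message after the attack begins. Feedback supplies the key as a by-product of the blind uses that the defender wants. Without feedback, the attacker could learn the pool's states only through tests, which raise no alerts.

\begin{corollary}\label{cor:reversal}
Suppose \eqref{eq:regime} holds and the inventory is known. For all sufficiently large $N$, a defender restricted to pooled designs is strictly worse off with feedback than without it, and an unrestricted defender is strictly better off.
\end{corollary}

\noindent The corollary follows by comparing the least losses in each row of the following table.
\begin{center}
\begin{tabular}{lcc}
\hline
&Without feedback&With feedback\\
\hline
Pooled designs&$\Theta(N^{1/2})$&$\Theta(N^{2/3})$\\
All designs&$\Theta(N^{1/2})$&$O(\log^5N)$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

A known decoy share gives an attacker more than a prior when it faces the whole inventory. In the intermediate-cost regime, the one-object value remains the correct limit per object, but the one-object calibration does not survive counting. Without feedback, a margin of order $\sqrt N$ is needed and suffices. With feedback, a margin becomes more expensive, while a design that releases information through the outcomes of attacks removes almost all of the loss.

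Theorem~\ref{thm:keyed} is an existence result for very large $N$. Its code is obtained by random choice, and the attacker is assumed able to evaluate it and to optimise against it. The exponent five has not been optimised, and I have no matching lower bound. In particular, I do not know whether $\Delta_N^1$ is bounded. The exact constant for $\Delta_N^0$ is also open. Imperfect tests and alerts that expel the attacker would require a different analysis.

\appendix
\section{Appendix: Proofs}

The proofs use the classical central and local limit theorems and two results of \citet{hoeffding1963}. First, a sum of independent terms, or of martingale differences, whose ranges have lengths $\omega_i$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum_i\omega_i^2)$. Second, the number of successes in a sample without replacement has a moment generating function no larger than in a sample with replacement, and so obeys the same tail bound. Write $[y]_+\triangleq\max\{y,0\}$.

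\subsection{Proposition \ref{prop:benchmark}}

\begin{proof}
Suppose an object is used blindly when its decoy probability is $\mu$. Testing it first, and using it only if genuine, changes the attacker's payoff by $H\mu-k$ and loses no information. Hence $\mu\leq m$ under a best response. The defender's conditional payoff from that use is $B\mu-L(1-\mu)\leq s(1-\mu)$. Tested and unused objects give the defender at most zero. Summing proves the bound.

With independent states, the bound is at most $N(1-q)s$. Apply the one-object experiment independently to each object. States remain independent given appearances, so the attacker's problem separates across objects and the bound is attained.
\end{proof}

\subsection{Theorem \ref{thm:silent}}

\begin{lemma}\label{lem:urn}
Fix $\gamma\in(0,\alpha)$. The following holds without feedback for all sufficiently large $n$. Consider $n$ objects and an integer $t\geq0$ with $b\triangleq mn-t\geq0$.
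\begin{enumerate}[label=(\roman*)]
\item If exactly $t$ objects, in uniformly random positions, are decoys and $b\geq(\alpha+\gamma)\sqrt{mpn}$, then using all objects without testing is uniquely optimal.
\item If $b\leq(\alpha-\gamma)\sqrt{mpn}$, a single randomised testing strategy does strictly better than using all objects in every configuration with at least $t$ decoys.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that there are exactly $t$ decoys and objects are tested in random order. When $j$ objects remain, of which $d$ are decoys, put $y\triangleq mj-d$ and $z\triangleq y/\sqrt{mpj}$. Initially $y=b$. A decoy raises $y$ by $p$ and a genuine object lowers it by $m$, so the expected increment is $-y/j$. Stopping after $\tau$ tests and using everything except the decoys found gains $H(y_\tau-b)$ over using everything.

Let $\xi_j$ be binomial with parameters $j$ and $m$, and define
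\[
f(j,d)\triangleq\frac{\Prb(\xi_j\geq d)}{\Prb(\xi_j=d)}.
\]
This is a discrete version of Shepp's function for the Brownian bridge. The identities
\[
\frac dj\,\Prb(\xi_j=d)=m\,\Prb(\xi_{j-1}=d-1),
\qquad
\frac{j-d}{j}\,\Prb(\xi_j=d)=p\,\Prb(\xi_{j-1}=d)
\]
show that $f$ has zero expected increment when $d\geq1$. When $d=0$, $f=p^{-j}$ decreases. Thus $f$ is a supermartingale, and a martingale until the decoys run out. By the local limit theorem, uniformly for bounded $z$,
\begin{equation}
f(j,d)\sim\sqrt{mpj}\ \Phi(z)/\varphi(z)\qquad(j\to\infty).
\label{eq:llt}
\end{equation}

Let $\kappa\triangleq\max_{z\geq0}z\varphi(z)/\Phi(z)$. The logarithmic derivative $1/z-z-\varphi(z)/\Phi(z)$ is strictly decreasing, because the derivative of $z+\varphi/\Phi$ is the variance of a truncated normal variable. By \eqref{eq:alpha}, the unique maximiser is $\alpha$.

For every $\eta>0$ there is $C_\eta$ such that, in all states,
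\begin{equation}
y\leq(\kappa+\eta)f+C_\eta.
\label{eq:majorant}
\end{equation}
This is trivial for $y\leq0$ or bounded $j$, and follows from \eqref{eq:llt} for bounded $z$. For $z\geq2$, Chebyshev's inequality gives $\Prb(\xi_j\geq d)\geq1/2$. Binomial probabilities increase below the mean, so $(y/2)\Prb(\xi_j=d)\leq\Prb(\xi_j\leq mj-y/2)\leq4/z^2$. Hence $y/f\leq16/z^2$, which covers large $z$.

\emph{Part (i).} By symmetry, the order of tests is immaterial, and on stopping it is optimal to use either all untested objects or none. The second option adds the bonus $[Hd-A(j-d)]_+$ to the gain $H(y_\tau-b)$.

Let $\zeta$ be the first time at which $y\leq\alpha\sqrt{mpj}$. Before $\zeta$, $d/j<m$ and the bonus is zero. At $\zeta$, $y>\alpha\sqrt{mpj}-1$, so \eqref{eq:llt} gives $\kappa f=y+o(\sqrt n)$ uniformly in $j\leq n$. By \eqref{eq:majorant} and optional stopping, any continuation raises the expectation of $y$ by at most $o(\sqrt n)$. Also $d/j<m+1/j$ at $\zeta$. The bonus with $i$ objects left is at most $Hi$ and requires their decoy share to exceed $A/(A+H)>m$. Summing Hoeffding's bound over $i$ shows that its expectation is $O(1)$. The continuation gain from $\zeta$ is therefore at most $o(\sqrt n)$.

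Take a stopping rule $\tau$ that tests at least once. Let $\Gamma>0$ be the expected sum of $y/j$ over the steps before $\tau\wedge\zeta$, so that $\E[y_{\tau\wedge\zeta}]=b-\Gamma$. Each summand is at least $\alpha\sqrt{mp/n}$, so $\E[\tau\wedge\zeta]=O(\sqrt n\,\Gamma)$. The fall $b-y_{\tau\wedge\zeta}$ is the sum of a non-negative term with mean $\Gamma$ and a martingale term with second moment at most $\E[\tau\wedge\zeta]$. If $\zeta\leq\tau$, the fall is at least $\gamma\sqrt{mpn}$. Markov's and Chebyshev's inequalities give $\Prb(\zeta\leq\tau)=O(\Gamma/\sqrt n)$. The total gain is thus at most
\[
-H\Gamma+o(\sqrt n)\cdot O(\Gamma/\sqrt n)<0.
\]

\emph{Part (ii).} Test in random order and track $y=b+(\text{decoys found})-m\cdot(\text{tests made})$. Stop at the first time $\tau$ at which $y\geq\alpha\sqrt{mpj}$, and use everything except the decoys found. With at least $t$ decoys, the rule stops by $j=0$. Its expected gain is at least
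\begin{equation}
H\bigl(\E\bigl[\alpha\sqrt{mpj_\tau}\,\bigr]-b\bigr).
\label{eq:count-gain}
\end{equation}
Turning a genuine object into a decoy can only bring $\tau$ forward. It therefore suffices to show that \eqref{eq:count-gain} is positive with exactly $t$ decoys.

Stop the martingale $f$ at $\tau$, or earlier if the decoys run out. In the latter case $mj<\alpha\sqrt{mpj}$, so $j$ and $f$ are bounded. At $\tau$, $y$ overshoots the boundary by $O(1)$, so $\kappa f=\alpha\sqrt{mpj_\tau}+o(\sqrt n)$. With $z_0\triangleq b/\sqrt{mpn}$, optional stopping and \eqref{eq:llt} give
\[
\E\bigl[\alpha\sqrt{mpj_\tau}\,\bigr]-b
\geq\sqrt{mpn}\,\Bigl(\kappa\frac{\Phi(z_0)}{\varphi(z_0)}-z_0-o(1)\Bigr).
\]
The function $\kappa\Phi(z)/\varphi(z)-z$ has a positive minimum on $[0,\alpha-\gamma]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:silent}]
Fix a design and a best response. Consider a positive-probability history at which testing ends and the attacker uses a set of $n$ objects. Each has decoy probability at most $m$, while the set certainly contains at least $n-G$ decoys. Hence $b\triangleq G-pn\geq0$.

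Fix a small $\gamma>0$ and suppose $b\leq(\alpha-2\gamma)\sqrt{mG}$. Then $pn\sim G$, and Lemma~\ref{lem:urn}(ii) applies to this set with $t=n-G$. It gives a profitable deviation whatever the posterior, a contradiction. Thus $b\geq(\alpha-o(1))\sqrt{mG}$ uniformly. The defender's conditional payoff is at most $n(Bm-Lp)=s(G-b)$. This proves the first claim of (i) and the lower bound in (ii).

Conversely, choose a pooled design with margin $b=(\alpha+2\gamma)\sqrt{mG}+O(1)$. There are enough decoys because $q>m$. The attacker ignores the identified decoys and, by Lemma~\ref{lem:urn}(i), uses the whole pool without testing. The loss is $Bb/p$ by \eqref{eq:margin}. Letting $\gamma$ tend to zero sufficiently slowly proves the remaining claims.
\end{proof}

\subsection{Proposition \ref{prop:pooled}}

\begin{proof}
By symmetry, the pool may be opened in a fixed order. Let $T_j$ be the hypergeometric number of decoys among its last $j$ objects. With $j$ objects left, the attacker knows $T_j$, and testing and blind use reveal the same information. It therefore uses the next object blindly if $T_j<mj$ and does not do so if $T_j>mj$. It stops only if $T_j/j\geq1-k/A$, a threshold strictly above $m$.

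Suppose $b\geq-1$. By Hoeffding's inequality, the expected number of pool objects left unopened is $O(1)$. Using \eqref{eq:margin}, the loss is
\begin{equation}
\frac Bp\,b+B\,\Sigma+O(1),
\label{eq:pooled-loss}
\end{equation}
and the expected number of alerts is $t-\Sigma+O(1)$. Here $\Sigma$ lies between $\sum_{j\leq n}\E[(T_j/j)\mathbf 1\{T_j>mj\}]$ and the same sum with weak inequalities. If $|b|\leq1$, the summands tend to $m/2$ whenever $j/n$ tends to a point of $(0,1)$. Thus $\Sigma\sim mn/2\sim t/2$.

Suppose next that $N^{0.6}\leq b\leq N^{0.7}$, and put $e\triangleq b/n$. For $j\sim u/e^2$ with $u>0$ fixed, $j=o(n)$, and $T_j$ is asymptotically normal with mean $(m-e)j$ and variance $(1+o(1))mpj$. The $j$th summand is at most $\exp(-2e^2j)$. Dominated convergence gives
\[
e^2\,\Sigma\longrightarrow m\int_0^\infty\Phi\bigl(-\sqrt{u/(mp)}\bigr)\,du=\frac{m^2p}{2}.
\]
Since $pn\sim G$, the loss is uniformly asymptotic to
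\[
\frac Bp\Bigl(b+\frac{(mG)^2}{2b^2}\Bigr).
\]
This expression is minimised at $b=(mG)^{2/3}$, with the stated value.

It remains to exclude other margins. If $b>N^{0.7}$, \eqref{eq:pooled-loss} is at least of order $N^{0.7}$. If $b<N^{0.6}$, Proposition~\ref{prop:benchmark} bounds the loss below by $s\sum_j\E[(1-T_j/j)\mathbf 1\{T_j>mj\}]$. For $N^{0.7}/2\leq j\leq N^{0.7}$, the central limit theorem gives $\Prb(T_j>mj)\geq1/2-o(1)$, and $1-T_j/j$ concentrates at $G/n\geq G/N$. The loss is again at least of order $N^{0.7}$.
\end{proof}

\subsection{Theorem \ref{thm:keyed}}

Throughout, $N$ is sufficiently large and the parameters are those in \eqref{eq:parameters}. Let $\Prb$ be the law in Section~\ref{sec:keys} \emph{before} conditioning on the total. Let $\Q$ be the same law, except that given $x$ the live chains form a uniformly random set of size $Y(x)$. Under $\Q$, the chains depend on the pool only through its count. Define
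\[
R\triangleq\lceil\Lambda^3\rceil,\qquad
W\triangleq\Lambda^4\log\Lambda,\qquad
K\triangleq\lceil(R+2)\Lambda\rceil.
\]
The first lemma solves a single chain, the second chooses the code, and the third bounds what any strategy can learn. The proof then applies them to a best response.

\paragraph{A single chain.}
A \term{plan} for a live chain is a list of distinct positions, each marked for testing or blind use. It is followed until the genuine object is found or the list ends. Further openings after that discovery hurt the attacker and do not hurt the defender, so they can be disregarded in all bounds below. The \term{direct} plan uses positions $1,\dots,h$ blindly in order. A plan's \term{regret} is the attacker's expected payoff from the direct plan minus that from the plan. A plan is \term{careless} if it is empty or starts beyond position~2.

\begin{lemma}\label{lem:chain}
Every plan has non-negative regret. Careless plans have regret at least a constant $c_0>0$. The defender's expected payoff from a plan is at least
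\[
s-O(\varepsilon)-\frac{s+L}{H\varepsilon}\cdot\text{regret}.
\]
\end{lemma}

\begin{proof}
Let the list have length $l$, and let $u_i$ be the probability that its first $i$ entries are decoys. Positions are ordered by decreasing probability, so $u_i\geq\tilde m^i$. The expected cost of step $i$ is $c_i=ku_{i-1}$ for a test and $c_i=Hu_i$ for blind use. In both cases $c_i\geq H\tilde m^i$. The regret equals
\[
A(u_l-\tilde m^l)+\sum_{i\leq l}(c_i-H\tilde m^i)+(A\tilde p-H\tilde m)\sum_{l<i\leq h}\tilde m^{i-1}.
\]
Every term is non-negative, since $A\tilde p-H\tilde m\geq Ap-k>0$.

If $l\leq1$, the last term is at least $(Ap-k)\tilde m$. If $l\geq2$ and the plan is careless, then $u_1\geq1-\tilde p\tilde m^2$ and $u_2\geq\tilde m-\tilde p\tilde m^2$. Hence $c_2-H\tilde m^2\geq H\tilde m\tilde p^2$. This gives $c_0$.

The direct plan gives the defender $(1-\tilde m^h)(B\tilde m-L\tilde p)/\tilde p=s-O(\varepsilon)$. Suppose another plan first departs from it at step $i$, which is reached with probability $\tilde m^{i-1}$. The defender loses at most $(s+L)\tilde m^{i-1}$. The regret is at least $\tilde m^{i-1}$ times $Ap-k$ if the plan stops, $H\varepsilon$ if it tests, and $H\tilde p^2$ if it blindly uses a later position. The smallest of these is $H\varepsilon$.
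\end{proof}

\paragraph{The code.}
Call $x$ \term{regular} if no $K$ distinct strings within Hamming distance $R$ of $x$ have $K$ live chains in common.

\begin{lemma}\label{lem:code}
There is a code with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If an event $\mathcal C$ specifies all but $r$ coordinates of $x$, and an event $\mathcal E$ specifies for some chains whether they are live, then
\[
|\Prb(\mathcal E\mid\mathcal C)-\Q(\mathcal E\mid\mathcal C)|\leq\sqrt N\,(\tilde p^2+\tilde m^2)^{r/2}.
\]
\item $\Prb(x\text{ is not regular})\leq N^{-20}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the sets $F(x)$ independently and uniformly, subject to their sizes. Then $\Prb(\mathcal E\mid\mathcal C)$ is a weighted sum of independent indicators with mean $\Q(\mathcal E\mid\mathcal C)$. The squared weights sum to $(\tilde p^2+\tilde m^2)^r$, so (i) fails for a given pair with probability at most $2e^{-2N}$. There are at most $3^{n+M}\leq3^N$ pairs.

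A given set of $K$ chains lies in $F(x')$ with probability at most $(2\beta)^K\leq e^{-K}$. At most $N^R$ strings are within distance $R$ of $x$. Each $x$ is therefore irregular with probability at most $N^KN^{RK}e^{-K^2}\leq N^{-K}$. By Markov's inequality, (ii) fails with probability at most $N^{20-K}$. Both properties hold with probability tending to one.
\end{proof}

\paragraph{What a strategy can learn.}
Fix this code and a pure attacker strategy. A chain is \term{touched} once one of its objects has been opened. Introduce an observer who sees everything the attacker sees and also learns whether each touched chain is live. After the attacker stops, the observer inspects the remaining pool objects in a fixed order. There are thus exactly $n$ \term{pool steps}. Let $\rho_i$ be the observer's probability under $\Prb$, just before pool step $i$, that its object is genuine. Define
\[
S\triangleq\sum_{i=1}^n[p-\rho_i]_+,
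\]
and let $D$ be the total number of dead chains touched. At any history of the observer, let $r$ be the number of pool steps remaining, $w$ the number of chains touched and $a$ the number of those that are live.

\begin{lemma}\label{lem:learning}
Uniformly over strategies, the following hold with probability $1-O(N^{-19})$ under $\Prb$.
\begin{enumerate}[label=(\roman*)]
\item At every history with $r>R$ and $w\leq W$, we have $a<R$, and a pool step taken from that history has $\rho_i\geq p+\varepsilon/2$.
\item $S\leq R+O(1/\log\Lambda)\,[D-W/3]_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar a(w)\triangleq(1+3\beta)\beta w+20\Lambda/\beta$. Call a history \term{opaque} if
\[
w\leq M/4,\qquad a\leq\bar a(w),\qquad r>R+[w-W]_+/\Lambda.
\]
The initial history is opaque and the final one is not.

\emph{Comparison of $\Prb$ and $\Q$.} Given $x$, the probability under $\Q$ of the observed pattern of live and dead chains is $g(Y(x))$, where, in falling factorials,
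\[
g(Y)\triangleq\frac{(Y)_a\,(M-Y)_{w-a}}{(M)_w}.
\]
Consider an opaque history or a one-step extension of one. There $a\leq\beta M/2$ and $w\leq M/2$, so $g(Y)\geq(\beta/4)^a(1-4\beta)^w$ for every possible $Y$. Hence
\[
-\log g(Y)=O\bigl((\beta w+\Lambda^{7/3})\log\Lambda\bigr)=o(r),
\]
because $\beta W\log\Lambda=o(R)$ and $\beta\log\Lambda=o(1/\Lambda)$.

The probability of a history is the product of three factors: the probability of its pool outcomes, that of the live pattern given those outcomes, and that of the chain outcomes given the pattern. Only the second differs between $\Prb$ and $\Q$. Under $\Q$ it is $e^{-o(r)}$, and the difference is at most $\sqrt N e^{-\Omega(r)}$ by Lemma~\ref{lem:code}(i). Since $r\geq R$,
\begin{equation}
(1-N^{-2})\,\Q(\text{history})\leq\Prb(\text{history})\leq(1+N^{-2})\,\Q(\text{history})
\label{eq:comparison}
\end{equation}
for opaque histories and their one-step extensions.

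\emph{Beliefs at opaque histories.} Under $\Q$, the posterior on the unopened coordinates is the product prior reweighted by $g(Y(x))$. Changing a coordinate from $0$ to $1$ either leaves $Y$ unchanged or lowers it by one. In the latter case,
\[
1-\frac{g(Y-1)}{g(Y)}
=\Bigl(\frac aY-\frac{w-a}{M-Y+1}\Bigr)\Big/\Bigl(1-\frac{w-a}{M-Y+1}\Bigr).
\]
The denominator is at least $1/2$. The numerator is at most
\[
\frac{(1+3\beta)\,\bar a(w)}{\beta M}-\frac wM
=O\Bigl(\frac{\beta w+\Lambda/\beta^2}{M}\Bigr)
=O\Bigl(\frac{\Lambda^{-1/3}w+\Lambda^{14/3}}{N}\Bigr).
\]
If every such likelihood ratio is at least $1-u$, with $u\geq0$, then the posterior probability of a genuine object is at least $\tilde p-u$. Since $\Lambda^{-1/3}W+\Lambda^{14/3}=o(N\varepsilon)$, \eqref{eq:comparison} shows that a pool step from an opaque history has
\begin{equation}
\rho_i\geq p+\frac\varepsilon2-O\Bigl(\frac{\Lambda^{-1/3}[w-W]_+}{N}\Bigr).
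\label{eq:belief}
\end{equation}

\emph{Few touched chains are live.} Under $\Q$, conditional on $x$ and all $Z_j$, the successively touched chains form a sample without replacement. Extend the sample to all $M$ chains and let $a_w$ be the number live among the first $w$. Then
\[
\E_\Q\bigl[e^{\beta a_w}\bigr]\leq\exp\bigl(w(1+\beta)\beta(e^\beta-1)\bigr)\leq\exp\bigl((1+3\beta)\beta^2w\bigr),
\]
so $\Q(a_w>\bar a(w))\leq N^{-20}$. By a union bound and \eqref{eq:comparison}, the first non-opaque history satisfies $a\leq\bar a(w)$ with $\Prb$-probability $1-O(N^{-19})$.

\emph{A bound that does not need opacity.} Let $X_i$ indicate that the object at pool step $i$ is genuine, and put $I_i\triangleq\mathbf 1\{\rho_i<p\}$. Then
\[
S\leq\sum_iI_i(X_i-\rho_i)+\sum_iI_i(\tilde p-X_i).
\]
The first sum is a martingale. It exceeds $M/\log\Lambda$ with probability $\exp(-\Omega(N/(\Lambda\log\Lambda)^2))$.

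For the second, fix a possible configuration of the chains, meaning the live set and the contents of its members. Run the strategy and the rule $I_i$ with chain answers taken from that configuration and pool answers taken from $x$, extending both arbitrarily at impossible histories. In this run the $X_i$ are independent with mean $\tilde p$, so the same tail bound holds. The actual run is one of these runs, and their number is at most
\[
\sum_{y\leq2\beta M}\binom{M(h+1)}{y}=\exp\bigl(O(N\Lambda^{-7/3}\log\Lambda)\bigr).
\]
A union bound gives $S\leq2M/\log\Lambda$ with probability $1-O(N^{-19})$.

\emph{Conclusion.} Suppose both of the preceding high-probability events occur. The first non-opaque history has $a\leq\bar a(w)$, so it cannot have both $r>R$ and $w\leq W$. Every history in (i) is therefore opaque. Part (i) follows from \eqref{eq:belief} and $\bar a(W)<R$.

Now let $w$ be its value at the first non-opaque history. If $w\leq M/4$, at most $R+[w-W]_+/\Lambda$ pool steps remain. By \eqref{eq:belief}, the earlier ones contribute $O(\Lambda^{-1/3})[w-W]_+$ to $S$. If $w>M/4$, use $S\leq2M/\log\Lambda$. In both cases $S\leq R+O(1/\log\Lambda)[w-W]_+$. Finally, $D\geq w-\bar a(w)\geq w/2-R$, so $w-W\leq2(D-W/3)$.
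\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:keyed}]
The mean of $G-\sum_ix_i$ is within one of $\beta M$, and $\tilde m^h\leq N^{-20}$. Hoeffding's inequality and a union bound over chains confirm that $\Prb$ produces exactly $G$ genuine objects with probability $1-O(N^{-19})$. Payoffs are $O(N)$, so conditioning changes any expected payoff by $O(N^{-18})$.

Fix a pure best response $\sigma$ to the keyed design; mixed best responses are mixtures of these. It never opens the leftover decoys. Extend it by stopping at histories that the design makes impossible. Under $\Prb$, no strategy improves on $\sigma$ by more than $\delta=O(N^{-18})$. It suffices to bound the defender's payoff from $\sigma$ under $\Prb$.

Conditional on $x$ and on all $Z_{j'}$ with $j'\neq j$, the strategy follows a fixed plan on live chain $j$. The history up to its first touch of that chain does not depend on $Z_j$. Lemma~\ref{lem:chain} therefore applies chain by chain.

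\emph{Step 1: a comparison strategy.} Let $\theta$ be a stopping time for the attacker's own history, possibly infinite. Compare $\sigma$ with the strategy that follows it until $\theta$, uses the rest of the pool blindly, computes $F(x)$ and finishes each live chain optimally. Let $D_\theta$ count the dead chains that $\sigma$ first touches after $\theta$. Let $U_\theta$ count the live chains that are untouched at $\theta$ and receive a careless plan. Both are zero if $\theta=\infty$.

At pool step $i$, the expected advantage over blind use is
\begin{equation}
H(p-\rho_i)\ \text{ for a test},
\qquad
(A+H)(p-\rho_i)-(Ap-k)\ \text{ for leaving the object unused}.
\label{eq:advantage}
\end{equation}
Each dead chain touched costs at least $k$. Given $x$ and the history at $\theta$, the $Z_j$ remain independent, so $\sigma$ does no better than the comparison strategy on any live chain. It does worse by at least $c_0$ on each chain counted by $U_\theta$. Hence
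\begin{equation}
\E[kD_\theta+c_0U_\theta]
\leq(A+H)\,\E\Bigl[\mathbf 1\{\theta<\infty\}\sum_{i\text{ after }\theta}[p-\rho_i]_+\Bigr]+\delta.
\label{eq:regret}
\end{equation}

\emph{Step 2: few chains are touched early.} Put $V\triangleq\lceil12(A+H)R/k\rceil$ and $J\triangleq\lceil18\Lambda\rceil$. Then $V\geq2R$ and $JV\leq W/3$. Let $\theta_l$ be the first time at which $lV$ chains have been touched, provided $r>R$ at that time, and infinity otherwise. In particular, $\theta_0=0$.

Let $l<J$ and suppose the conclusions of Lemma~\ref{lem:learning} hold. If $\theta_l<\infty$, then $D\leq W/3+D_{\theta_l}$, so $S\leq R+o(1)D_{\theta_l}$. If $\theta_{l+1}<\infty$, then $D_{\theta_l}\geq V-R\geq V/2$. Substituting the first fact into \eqref{eq:regret} gives
\[
\frac k2\,\E[D_{\theta_l}]\leq(A+H)R\,\Prb(\theta_l<\infty)+O(N^{-18}).
\]
The second then gives
\[
\Prb(\theta_{l+1}<\infty)\leq\tfrac13\,\Prb(\theta_l<\infty)+O(N^{-18}).
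\]
Thus $\Prb(\theta_J<\infty)=O(N^{-18})$. Outside an event of that probability, fewer than $JV=O(\Lambda^4)$ chains are touched while $r>R$, and each of the first $n-R$ pool steps has $\rho_i\geq p+\varepsilon/2$.

\emph{Step 3: the pool.} Modify $\sigma$ by making each of the first $n-R$ pool steps a blind use, including any that follow its stopping time. This loses no information. By \eqref{eq:advantage} and Step~2,
\[
\frac{H\varepsilon}{2}\,\E[\text{number of modified steps}]\leq\delta+O(N^{-17}).
\]
That expectation is therefore $o(1)$, and $\sigma$ blindly uses all but at most $R+o(1)$ pool objects in expectation. Each exception costs the defender at most $B$. Since $B\tilde m-L\tilde p=s\tilde p-B\varepsilon/p$, the defender's payoff from the pool is at least
\begin{equation}
sn\tilde p-O(N\varepsilon+R).
\label{eq:pool-payoff}
\end{equation}

\emph{Step 4: the chains.} Let $\tau$ be the first time at which $r=R$ or the attacker stops. Call a chain \term{certified} if it is live for every string $x'$ that has positive probability given the attacker's own history. Divide the live chains into four classes.
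\begin{enumerate}[label=(\alph*)]
\item \emph{Chains touched by time $\tau$.} By Step~2, their expected number is $O(\Lambda^4)$.

\item \emph{Other chains that receive a careless plan.} By Step~3, the expected number of pool steps after $\tau$ is at most $R+o(1)$. Inequality \eqref{eq:regret} gives $\E[U_\tau]=O(R)$.

\item \emph{Chains first touched after $\tau$, at position 1 or 2, while uncertified.} Given $x$ and the past, each such first touch finds a genuine object with probability at least $\tilde p\tilde m$. List the chains where it does as $j_1,j_2,\dots$. Just before $j_i$ is touched, some string $x^i$ consistent with the history has $j_i\notin F(x^i)$. Consistency implies that $x^i$ is within distance $R$ of $x$ and that $j_1,\dots,j_{i-1}\in F(x^i)$. In particular, the $x^i$ are distinct. If the list had length $2K$, the strings $x^{K+1},\dots,x^{2K}$ would share the live chains $j_1,\dots,j_K$, and $x$ would be irregular. By Lemma~\ref{lem:code}(ii), the expected size of this class is at most $(2K+1)/(\tilde p\tilde m)=O(\Lambda^4)$.

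\item \emph{The remaining chains, which are certified when first touched.} Fix a chain $j$ and modify $\sigma$ as follows. If $j$ is certified when about to be touched for the first time, play the direct plan on it, and answer $\sigma$'s openings in it from an independent simulated copy of $Z_j$. The chain is certainly live and $Z_j$ is independent of everything else, so the expected payoff from all other objects is unchanged. The regret on chain $j$, multiplied by the indicator of this event, consequently has expectation at most $\delta$. Summed over this class, the regret terms in Lemma~\ref{lem:chain} cost the defender $O(M\delta/\varepsilon)=o(1)$.
\end{enumerate}
A dead chain gives the defender at least zero, and any live chain gives at least $-L$. The payoff from all chains is therefore at least
\begin{equation}
(s-O(\varepsilon))\,\E[Y(x)]-O(\Lambda^4).
\label{eq:chain-payoff}
\end{equation}
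Finally, $n\tilde p+\E[Y(x)]=G+o(1)$. Adding \eqref{eq:pool-payoff} and \eqref{eq:chain-payoff} gives a defender payoff of at least $sG-O(\Lambda^5)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bizzotto et~al.(2020)]{bizzotto2020}
Bizzotto, J., J. R\"udiger and A. Vigier (2020): ``Testing, Disclosure and Approval,'' \emph{Journal of Economic Theory}, 187.

\bibitem[Dodis et~al.(2001)]{dodis2001}
Dodis, Y., A. Sahai and A. Smith (2001): ``On Perfect and Adaptive Security in Exposure-Resilient Cryptography,'' in \emph{Advances in Cryptology: EUROCRYPT 2001}.

\bibitem[Doval(2018)]{doval2018}
Doval, L. (2018): ``Whether or Not to Open Pandora's Box,'' \emph{Journal of Economic Theory}, 175, 127--158.

\bibitem[Gans(2026)]{gans2026}
Gans, J.~S. (2026): ``Calibrated Bait: Defensive Information Design under Adversarial Fingerprinting,'' arXiv preprint, September.

\bibitem[Gossner et~al.(2006)]{gossner2006}
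Gossner, O., P. Hern\'andez and A. Neyman (2006): ``Optimal Use of Communication Resources,'' \emph{Econometrica}, 74, 1603--1636.

\bibitem[Grabchak et~al.(2026)]{grabchak2026}
Grabchak, M., X. Li and I.~M. Sonin (2026): ``The Test and Find Model,'' arXiv:2608.29390.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Le~Treust and Tomala(2019)]{letreust2019}
Le~Treust, M. and T. Tomala (2019): ``Persuasion with Limited Communication Capacity,'' \emph{Journal of Economic Theory}, 184.

\bibitem[Matyskov\'a and Montes(2023)]{matyskova2023}
Matyskov\'a, L. and A. Montes (2023): ``Bayesian Persuasion with Costly Information Acquisition,'' \emph{Journal of Economic Theory}, 211.

\bibitem[Ozarow and Wyner(1984)]{ozarow1984}
Ozarow, L.~H. and A.~D. Wyner (1984): ``Wire-Tap Channel II,'' \emph{AT\&T Bell Laboratories Technical Journal}, 63, 2135--2157.

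\bibitem[Rivest(1997)]{rivest1997}
Rivest, R.~L. (1997): ``All-or-Nothing Encryption and the Package Transform,'' in \emph{Fast Software Encryption}, 210--218.

\bibitem[Sato and Shirakawa(2026)]{sato2026}
Sato, H. and R. Shirakawa (2026): ``Feasible Search Behavior,'' arXiv:2609.16431.

\bibitem[Shepp(1969)]{shepp1969}
Shepp, L.~A. (1969): ``Explicit Solutions to Some Problems of Optimal Stopping,'' \emph{Annals of Mathematical Statistics}, 40, 993--1010.

\end{thebibliography}

\end{document}
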